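# A SHORT PROOF OF IOFFE'S THEOREM ON REGULAR POINTS, WITH A CORRECTED CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be $L$-Lipschitz on an open subset of a Banach space, and let $S$ be a closed set contained in that subset. Ioffe's theorem turns a local lower bound $c$ on the norms in $\partial|f|+(L+1)\partial d_S$ into a local estimate for the distance to the zeros of $f$ in $S$. We prove it from the definitions, with one telescoping sum and the Hahn–Banach theorem. We obtain the published constant $1/c$ except when $1<c<L$. In that range the published constant is false in general, and we obtain the best possible one.

**1. Introduction.** Throughout the paper, $X$ is a real Banach space, $U\subset X$ is open, $S\subset U$ is closed in $X$, and $f:U\to\mathbf R$ is Lipschitz with constant $L>0$. We fix $\varepsilon>0$ and a point $z\in S$ with $f(z)=0$, and put

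$$g=|f|,\qquad Q=\{x\in S\mid f(x)=0\}.$$

We write $d_A$ for the distance to a set $A$ and $\partial$ for Clarke's generalized gradient. Following Ioffe [8], we call $z$ *regular for $f$ relative to $S$* if $d_Q$ is at most a constant multiple of $g$ on a neighbourhood of $z$ in $S$. His sufficient condition is a special case of the following one.

**Definition.** Let $K,c>0$. *Condition $(K,c)$* holds if $\|x^*+u^*\|\ge c$ for all $x^*\in\partial g(x)$ and $u^*\in K\partial d_S(x)$, at every $x\in S\setminus Q$ with $\|x-z\|<\varepsilon$.

Theorem 1 of [8] asserts that condition $(L+1,c)$ implies

$$d_Q(u)\le |f(u)|/c\qquad\text{for } u\in S,\ \|u-z\|<\varepsilon/(1+L/c), \tag{1.1}$$

and hence that $z$ is regular.

This statement needs a correction: (1.1) can fail when $1<c<L$, even for a linear function on a line in a normed plane. In §2 we prove (1.1) under condition $(K,c)$ for any $K\ge L+c$. This contains the published theorem for $c\le1$, and its normal cone version [8, Corollary 1.1] for every $c$. In §3 we treat the published hypothesis for all $c$. It always gives regularity, with an estimate on the whole ball in (1.1). The constant is $1/c$ outside the range $1<c<L$, and we find the best constant inside it.

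The proof in [8] rests on three results: Ekeland's variational principle [6], Clarke's necessary condition for a minimum on a set, and his sum rule [3]. Later work [2], [11] extends the theory to lower semicontinuous functions. The shortest treatments known to us, [9, Lemma 7.1] and [4, Proposition 3.1], still invoke Ekeland's principle and need a sum rule to reach subdifferential conditions. The principle in turn is usually proved by ordering the space, nearly minimizing over a nested sequence of lower sets, showing that these shrink, and checking that the limit is minimal (see [7, §3.2]).

Here none of these results is quoted, and there is no order, no nested family of sets and no weak\* compactness. Each term of our sequence nearly minimizes $g$ plus a multiple of the distance to the previous term, always over the same set $S$. The inequality that defines the sequence then serves twice. Tested at the previous term, it gives convergence. In the limit, it gives the required optimality condition.

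The ingredients have precedents. The iteration is the proximal point method with summable errors [10], with the distance in place of its square, and its limit satisfies a weak form of Ekeland's principle. That connection may well be folklore. Attouch and Soubeyran [1] approach the principle through processes with a cost of moving, and [5] obtains it for geodesically convex functions from one exact proximal step, assumed to exist. The penalty by $d_S$ is Clarke's device [3], and our use of a product space is the familiar one from convex analysis. The radius $\varepsilon/2$ below is also standard [4, Remark 4]. What we offer is the resulting short proof and the corrected constant.

The only theorem we use is that of Hahn and Banach: a linear functional on a subspace of a real vector space, majorized there by a sublinear function $p$ defined on the whole space, has a linear extension majorized by $p$ everywhere.

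**2. The main theorem.** For a function $\varphi$ that is Lipschitz near $x$, the definitions of [3] read

$$\varphi^0(x,h)=\limsup_{v\to x,\ t\downarrow0}\frac{\varphi(v+th)-\varphi(v)}{t},\qquad \partial\varphi(x)=\{x^*\in X^*\mid \langle x^*,\cdot\rangle\le\varphi^0(x,\cdot)\}.$$

The function $\varphi^0(x,\cdot)$ is sublinear: rescale $t$ for homogeneity, and split the increment from $v$ to $v+th+tk$ at $v+tk$ for subadditivity. It is bounded by the Lipschitz constant times $\|h\|$, so every linear functional it majorizes is continuous.

**Theorem 1.** *Suppose that condition $(K,c)$ holds and $K\ge L+c$. Then*

$$d_Q(u)\le |f(u)|/c\qquad\text{for } u\in S,\ \|u-z\|<\max\{\varepsilon/2,\ \varepsilon/(1+L/c)\}.$$

*Proof.* Fix such a $u$, and let $0<a<c$ and $\eta>0$. Put $x_0=u$. Since $g\ge0$, we can successively choose $x_n\in S$ so that

$$g(x_n)+a\|x_n-x_{n-1}\|\le g(y)+a\|y-x_{n-1}\|+2^{-n}\eta\qquad\text{for all } y\in S. \tag{2.1}$$

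Taking $y=x_{n-1}$ and summing over $n$ gives $a\sum\|x_n-x_{n-1}\|\le g(u)+\eta$. So $x_n$ converges to some $x\in S$, and

$$\|x-u\|\le (g(u)+\eta)/a. \tag{2.2}$$

Let $n\to\infty$ in (2.1). Since $L+a\le K$, we get for all $y\in S$ and $w\in U$

$$g(x)\le g(y)+a\|y-x\|\le g(w)+K\|y-w\|+a\|w-x\|.$$

Take the infimum over $y$, put $w=x+th$, subtract $g(x)$, divide by $t$ and let $t\downarrow0$. As $d_S(x)=0$, this yields

$$0\le g^0(x,h)+Kd_S^0(x,h)+a\|h\|\qquad\text{for all } h\in X.$$

Thus the sublinear function $p(h_1,h_2,h_3)=g^0(x,h_1)+Kd_S^0(x,h_2)+a\|h_3\|$ is nonnegative on the diagonal of $X^3$. Extend the zero functional from the diagonal to a linear functional $(x^*,u^*,w^*)\le p$. Testing one coordinate at a time gives $x^*\in\partial g(x)$, $u^*\in K\partial d_S(x)$ and $\|w^*\|\le a$. Vanishing on the diagonal means that $x^*+u^*=-w^*$, so $\|x^*+u^*\|<c$.

By condition $(K,c)$, either $x\in Q$ or $\|x-z\|\ge\varepsilon$. Hence $\|x-u\|\ge\min\{d_Q(u),\ \varepsilon-\|u-z\|\}$. Combining this with (2.2) and letting $\eta\to0$, $a\to c$, we obtain

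$$\min\{d_Q(u),\ \varepsilon-\|u-z\|\}\le g(u)/c.$$

Finally, $d_Q(u)\le\|u-z\|$ and $g(u)/c\le(L/c)\|u-z\|$. By the choice of $u$, one of these two numbers is less than $\varepsilon-\|u-z\|$. In either case $d_Q(u)\le g(u)/c$. ∎

Let $N_S(x)=\bigcup_{\lambda>0}\lambda\,\partial d_S(x)$ be the normal cone used in [8]. Taking $K=L+c$ gives Corollary 1.1 of that paper with no restriction on $c$.

**Corollary 1.1.** *Let $c>0$. If $\|x^*+u^*\|\ge c$ for all $x^*\in\partial g(x)$ and $u^*\in N_S(x)$, at every $x\in S\setminus Q$ with $\|x-z\|<\varepsilon$, then (1.1) holds.*

**3. The multiplier $L+1$. The best constant.** We now return to the hypothesis exactly as it stands in [8]. Put

$$b=\begin{cases}\dfrac{L(c+1)}{2L+1-c}, & \text{if } 1<c<L,\\[2mm] c, & \text{otherwise.}\end{cases}$$

For $1<c<L$ we have $1<b<c$, because

$$b-1=\frac{(L+1)(c-1)}{2L+1-c},\qquad c-b=\frac{(c-1)(L-c)}{2L+1-c}.$$

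**Theorem 2.** *Suppose that condition $(L+1,c)$ holds. Then*

$$d_Q(u)\le |f(u)|/b\qquad\text{for } u\in S,\ \|u-z\|<\varepsilon/(1+L/c).$$

*In particular, $z$ is regular for $f$ relative to $S$.*

*Proof.* For $c\le1$ this is contained in Theorem 1.

Let $1<c\le L$. Then $b>1$ and $b(2L+1-c)=L(c+1)$, also when $c=L$. Take $x\in S\setminus Q$ with $\|x-z\|<\varepsilon$, and let $x^*\in\partial g(x)$, $v^*\in\partial d_S(x)$. We have

$$(L+1)\bigl(x^*+(L+b)v^*\bigr)=(L+b)\bigl(x^*+(L+1)v^*\bigr)-(b-1)x^*.$$

Since $\|x^*\|\le L$, the right side has norm at least $(L+b)c-(b-1)L=(L+1)b$. So condition $(L+b,b)$ holds. Theorem 1 gives the estimate for $\|u-z\|<\varepsilon/2$, which suffices because $c\le L$.

Let $c>L$. At every $x\in S$ we have $0\in\partial d_S(x)$, since $d_S^0(x,\cdot)\ge0$. Also, by the Hahn–Banach theorem, $\partial g(x)$ contains an element, and its norm is at most $L$. The condition therefore forces every $x\in S$ with $\|x-z\|<\varepsilon$ to lie in $Q$, and the estimate is trivial. ∎

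The loss in the range $1<c<L$ cannot be avoided.

**Proposition 1.** *For any $1<c<L$ there are a two-dimensional space $X$, a line $S$ through $z=0$ and a linear function $f$ of norm $L$ such that condition $(L+1,c)$ holds for every $\varepsilon$, while*

$$d_Q(u)=|f(u)|/b>|f(u)|/c\qquad\text{for all } u\in S\setminus\{0\}.$$

*Proof.* Give $X=U=\mathbf R^2$ the norm $|\xi_1|+|\xi_2|$, so that $X^*$ carries the maximum norm. Let $\theta=(L-c)/(L+1)\in(0,1)$, and put

$$f(\xi)=L(\xi_1+\xi_2),\qquad S=\{\xi\mid \xi_1+\theta\xi_2=0\}.$$

Then $Q=\{0\}$. The functional $(1,\theta)$ has norm one, so $d_S(\xi)=|\xi_1+\theta\xi_2|$.

At $x\in S\setminus\{0\}$, the only element of $\partial g(x)$ is $(L,L)$ or $-(L,L)$, and $\partial d_S(x)=\{s(1,\theta)\mid |s|\le1\}$. Hence the second coordinate of any element of $\partial g(x)+(L+1)\partial d_S(x)$ has modulus at least $L-(L+1)\theta=c$. On the other hand, for $u=s(-\theta,1)$ with $s\ne0$,

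$$\frac{|f(u)|}{d_Q(u)}=\frac{L(1-\theta)}{1+\theta}=b.\qquad ∎$$

For instance, $L=9$ and $c=4$ give $\theta=1/2$ and $b=3$. Making the inequalities in the hypotheses strict does not help: the same $f$ and $S$ satisfy them strictly with $L=10$ and $c=13/4>3$.

The discrepancy arises where Proposition 1 of [8] is applied, with multiplier $L+1$, to the function $|f|+(c/t)\|\cdot-x\|$, where $t>1$. The Lipschitz constant of this function can be as large as $L+c/t$, which may exceed $L+1$ when $c>1$. The applications in §§3 and 4 of [8] are not affected by this point. They use only the normal cone version and the case $S=X$, and both are covered by Corollary 1.1.
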